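\documentclass[12pt,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[The cost of data-compatibility]{The cost of data-compatibility for minimization over fixed point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We consider the minimization of a convex $1$-Lipschitz function over the fixed point set of a nonexpansive operator in Hilbert space, starting within unit distance of a solution. The aim is a point with fixed point residual at most $\gamma$ whose value exceeds the optimal value by at most $\tau$. When the function and the optimal value are known, the dimension-free worst-case number of operator evaluations is asymptotic to $1/(\gamma(\gamma+2\tau))$ as $\gamma,\tau\to0$. The lower bound holds for a linear function and for randomized algorithms. The same order is attained without the optimal value, using $O(\tau^{-2})$ function values and subgradients. The Hybrid Subgradient Method of Censor, Zaknoon and Zaslavski is slower. On firmly nonexpansive operators, with the best predetermined step-sizes, it needs $\Theta(\gamma^{-2}\tau^{-1}+\tau^{-2})$ iterations in the worst case.\par}

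\section{Introduction}

A computation for the problem $\min\{f(x)\mid x\in\Fix(T)\}$ ends after finitely many steps, at a point that is nearly fixed by the operator $T$ and nearly optimal for the target function $f$. Censor, Zaknoon and Zaslavski \cite{CZZ} made such \emph{data-compatible} points the goal of the analysis. Under a compactness assumption they proved that the Hybrid Subgradient Method (HSM) reaches one. Their theorem does not say how long this takes.

We determine how long it takes, both for the HSM and for the best algorithm. Let $f$ be convex and $1$-Lipschitz, let $T$ be nonexpansive on a Hilbert space, and let the initial point be within unit distance of a solution. With $f^*$ denoting the optimal value, we ask for a point $x$ such that $\|x-Tx\|\le\gamma$ and $f(x)\le f^*+\tau$.

The first requirement alone costs about $2/\gamma$ evaluations of $T$. The second alone costs none if $f$ and $f^*$ are known. We prove that, with this knowledge, the dimension-free cost $N(\gamma,\tau)$ of meeting both satisfies
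\begin{equation}\label{eq:main}
\frac{1}{\gamma(\gamma+2\tau)}-1\;\le\;N(\gamma,\tau)\;\le\;\frac{(1+\gamma+\tau)^2}{\gamma(\gamma+2\tau)}.
\end{equation}
Thus the two tolerances multiply, and they do so already for a linear $f$. For $\gamma,\tau\in(0,1]$ the order in \eqref{eq:main} is also attained when $f^*$ is unknown and $f$ is seen only through $O(\tau^{-2})$ values and subgradients.

The HSM does not attain this order. For firmly nonexpansive $T$, small tolerances and the best step-sizes fixed in advance, the worst-case index of its first compatible iterate has order $\gamma^{-2}\tau^{-1}+\tau^{-2}$. For $\gamma=\tau=\varepsilon$ this is $\varepsilon^{-3}$, which another method improves to $\varepsilon^{-2}$ and no method improves further. The obstacle is the normalization of the subgradient. It lets the target function decide which steps take effect, and so drive the iterates into resonance with $T$.

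Minimization over fixed point sets has mostly been studied asymptotically, see, e.g., Yamada \cite{Yamada} and Iiduka \cite{Iiduka}. For the residual alone, the $O(1/k)$ rate of Halpern's iteration \cite{Halpern} is due to Sabach and Shtern \cite{SS}, the sharp constant to Lieder \cite{Lieder} and Kim \cite{Kim}, and the matching lower bound to Park and Ryu \cite{PR}. When the constraints set is the set of minimizers of a smooth convex function, Wang, Shi and Jiang \cite{WSJ} and Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that the two levels together cost no more than the harder one, up to logarithms. By \eqref{eq:main}, this fails for nonexpansive operators.

For constraints given by monotone operators, rates have been obtained by iterative regularization. See Kaushik and Yousefian \cite{KY}, Samadi and Yousefian \cite{SY}, and the recent fast diagonal methods of Bo\c{t}, Chenchene and Hulett \cite{BCH}. Upper bounds that trade feasibility against optimality are familiar from this line of work. To our knowledge, the necessity of the trade-off for all algorithms, the constant in \eqref{eq:main} and the order of the HSM are new.

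Section \ref{sec:def} defines the cost of data-compatibility, and Section \ref{sec:origin} recalls the HSM and credits the tools that we use. The two bounds in \eqref{eq:main} are proved in Sections \ref{sec:lower} and \ref{sec:anchor}. Section \ref{sec:hsm} treats the HSM, and Section \ref{sec:cuts} gives a subgradient method of optimal order. Section \ref{sec:hard} draws consequences for hard constraints and for common fixed points.

\section{Data-compatibility and its cost}\label{sec:def}

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive and $f:H\to\R$ is convex. We write $\SOL(f,\Fix(T))$ for the set of minimizers of $f$ over $\Fix(T)$, and $P_C$ for the projection onto a closed convex set $C$. The operator $T$ is \emph{firmly nonexpansive} if $2T-I$ is nonexpansive.

\begin{definition}\textbf{Normalized data.}
The data $(T,f,x^0)$ are \emph{normalized} if $f$ is $1$-Lipschitz and $\|x^0-z\|\le1$ for some $z\in\SOL(f,\Fix(T))$. The letter $z$ always denotes such a point, and $f^*:=f(z)$.
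\end{definition}

Any other Lipschitz constant and initial distance reduce to these by scaling.

\begin{definition}\label{def:comp}\textbf{$(\gamma,\tau)$-compatibility.}
Given $\gamma>0$ and $\tau\ge0$, a point $x$ is \emph{$(\gamma,\tau)$-compatible} with normalized data if
\begin{equation}\label{eq:comp}
\|x-Tx\|\le\gamma\quad\text{and}\quad f(x)\le f^*+\tau.
\end{equation}
\end{definition}

The first inequality is the $\gamma$-compatibility of \cite[Definition 2.1]{CZZ}, with the residual as proximity function. The second is the condition on values in \cite[Definition 2.4]{CZZ}. That definition also requires $x$ to be within distance $\tau$ of the solution set, which implies $\|x-Tx\|\le2\tau$. Our lower bounds therefore apply to it as well. We use the residual because the distance requirement has no finite dimension-free cost (Proposition \ref{prop:dist}).

An \emph{algorithm} learns about $T$ only by evaluating it, at points of its choice that may depend on all earlier answers, and then outputs a point. A randomized algorithm is a random choice of such a procedure.

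\begin{definition}\textbf{The cost of compatibility.}
$N(\gamma,\tau)$ is the least $N$ such that, in every $H$, some deterministic algorithm that is given $x^0$, $f$ and $f^*$ outputs a $(\gamma,\tau)$-compatible point for all normalized data after at most $N$ evaluations of $T$.
\end{definition}

\begin{problem}
How large is $N(\gamma,\tau)$? Can its order be attained by a method that uses subgradients of $f$ and does not know $f^*$? Is the HSM such a method?
\end{problem}

\section{Origin and motivation}\label{sec:origin}

The method studied in \cite{CZZ} is the following.

\begin{algorithm}\label{alg:hsm}\textbf{Hybrid Subgradient Method (HSM).}

\textbf{Initialization}: Fix $x^0\in H$ and step-sizes $\{\alpha_k\}_{k=0}^\infty\subset(0,1]$.

\textbf{Iterative step}: Take $s^k\in\partial f(x^k)$ and put
\begin{equation}
x^{k+1}=T\Big(x^k-\alpha_k\frac{s^k}{\|s^k\|}\Big),
\end{equation}
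where the quotient is read as $0$ if $s^k=0$.
\end{algorithm}

Suppose that $T(H)$ is relatively compact, that every orbit of $T$ converges, and that $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. For normalized data and $\tau\in(0,1)$, Theorem 6.1 of \cite{CZZ} gives an index $K$ after which all iterates are within distance $\tau$ of the solution set and have value at most $f^*+\tau$. This $K$ comes from compactness and depends on the data. Our question is what can be guaranteed uniformly in the data.

We borrow several tools. Shift operators that reveal one coordinate per evaluation are standard in lower bounds, see \cite{NY,PR}. A numerical test in \cite[Section 4.2]{BCH} couples a scalar variable, on which the target acts, to the beginning of such a chain. In our example the far end of the chain drives the scalar. Thresholds and a retraction onto a ball were used against randomized algorithms in \cite{WS,CDHS}. Lemma \ref{lem:halpern} is the known potential inequality for Halpern's iteration \cite{Lieder,Diak,PR}. Algorithm \ref{alg:cuts} uses Haugazeau's idea \cite{Haug} of projecting the initial point onto outer approximations.

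\section{A lower bound for all algorithms}\label{sec:lower}

Fix $\tau\ge0$, integers $n,D\ge1$ and $0<\delta<n^{-3/2}$. Put
\[
\zeta:=n^{-1/2},\qquad\kappa:=\zeta-n\delta>0,\qquad\rho:=\sqrt{\kappa^2+\tau^2}.
\]
Let $H=\R\times(\R^D)^n$, with points $x=(t,y)$, and let $B$ be the closed unit ball of $(\R^D)^n$. For $i=1,\dots,n$ let $e_i$ be one of the $D$ coordinate vectors of the $i$-th block, and set
\[
\psi_i(y):=\min\big\{\zeta,\ \max\{\langle e_i,P_By\rangle-\delta,\ 0\}\big\}.
\]
The data are $x^0:=0$, $f(t,y):=t$ and
\begin{equation}\label{eq:T}
T(t,y):=\Big(\frac{\tau}{\rho}P_{[0,\tau]}t+\frac{\kappa}{\rho}\big(\kappa-\psi_n(y)\big),\ \ \zeta e_1+\sum_{i=1}^{n-1}\psi_i(y)e_{i+1}\Big).
\end{equation}

\begin{lemma}\label{lem:chain}
The operator \eqref{eq:T} is nonexpansive and has bounded range. All its orbits converge to $z=(0,y^*)$, where $y^*:=\sum_{i=1}^n(\zeta-(i-1)\delta)e_i$. The data are normalized, with $f^*=0$. If $x=(t,y)$ satisfies $t\le\tau$ and $\psi_n(y)=0$, then $\|x-Tx\|\ge\rho-\tau$.
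\end{lemma}

\begin{proof}
Since $(\tau/\rho)^2+(\kappa/\rho)^2=1$, the Cauchy--Schwarz inequality gives
\[
\|T(t,y)-T(t',y')\|^2\le|t-t'|^2+\sum_{i=1}^n|\psi_i(y)-\psi_i(y')|^2\le|t-t'|^2+\|y-y'\|^2.
\]
The first component of $T$ is bounded and the second lies in $B$. By induction, after $j$ applications of $T$ the coefficients of $e_1,\dots,e_{\min\{j,n\}}$ agree with those of $y^*$. From step $n$ on, the second component is $y^*$. As $\psi_n(y^*)=\kappa$, the first component then evolves by the contraction $t\mapsto(\tau/\rho)P_{[0,\tau]}t$ and tends to $0$. Thus $\Fix(T)=\{z\}$, and $\|z\|\le1$.

The function $t\mapsto(\tau/\rho)P_{[0,\tau]}t-t$ is decreasing. So, if $t\le\tau$ and $\psi_n(y)=0$, the first component of $Tx-x$ is at least $\tau^2/\rho-\tau+\kappa^2/\rho=\rho-\tau$.
\end{proof}

In particular, these data satisfy the assumptions of \cite[Theorem 6.1]{CZZ}.

\begin{lemma}\label{lem:hide}
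Suppose that a randomized algorithm makes at most $N<n$ evaluations. Then, for some choice of $e_1,\dots,e_n$, its output $(t,y)$ satisfies $\psi_i(y)=0$ for all $i>N$ with probability at least $1-n/(D\delta^2)$.
\end{lemma}

\begin{proof}
Choose the $e_i$ independently and uniformly. Note that $x^0$, $f$ and $f^*$ do not depend on them. By averaging, it suffices to treat a deterministic algorithm that makes exactly $N$ evaluations.

Let $T_k$ be given by \eqref{eq:T} with $\psi_i$ replaced by $0$ for all $i\ge k$. It depends only on $e_1,\dots,e_k$. Run the algorithm, answering its $k$-th query with $T_k$. Let $(t^k,y^k)$, $k=1,\dots,N+1$, be the queries followed by the output. Then $y^k$ is a function of $e_1,\dots,e_{k-1}$. At most $\delta^{-2}$ coordinates of $P_By^k$ exceed $\delta$, so the probability that $\psi_i(y^k)\ne0$ for some $i\ge k$ is at most $1/(D\delta^2)$.

Hence, with probability at least $1-n/(D\delta^2)$, we have $\psi_i(y^k)=0$ whenever $i\ge k$. On this event all the answers agree with $T$, so the simulated run is the true run and its output has the stated property.
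\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma>0$, $\tau\ge0$ and $p>0$, and let $N\ge0$ be an integer with
\begin{equation}
N+1<\frac{1}{\gamma(\gamma+2\tau)}.
\end{equation}
Then there are a Euclidean space and a linear function $f$ with the following property. For every randomized algorithm that makes at most $N$ evaluations there are normalized data $(T,f,0)$, with $f^*=0$, for which its output is $(\gamma,\tau)$-compatible with probability at most $p$.
\end{theorem}

\begin{proof}
Take $n=N+1$, and $\delta$ so small that $\kappa^2>\gamma(\gamma+2\tau)$, that is, $\rho-\tau>\gamma$. Take $D\ge n/(p\delta^2)$. By Lemma \ref{lem:chain}, no point with $\psi_n(y)=0$ is $(\gamma,\tau)$-compatible. Now apply Lemma \ref{lem:hide}.
\end{proof}

The same data show the familiar fact that the distance to a fixed point cannot be controlled uniformly.

\begin{proposition}\label{prop:dist}
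Let $N\ge0$ and $r,p\in(0,1)$. In a Euclidean space of sufficiently large dimension, every randomized algorithm that makes at most $N$ evaluations has normalized data for which its output is within distance $r$ of the solution set with probability at most $p$.
\end{proposition}

\begin{proof}
If $\psi_i(y)=0$ for all $i>N$, then $\langle e_i,y^*-P_By\rangle\ge\kappa$ for these $i$. Hence $\|y-y^*\|\ge\|P_By-y^*\|\ge\kappa\sqrt{n-N}$. This exceeds $r$ for large $n$ and small $\delta$. Apply Lemma \ref{lem:hide} with large $D$.
\end{proof}

\section{Anchored iterates}\label{sec:anchor}

The \emph{Halpern iterates} of an operator $S$ from a point $v^0$ are
\begin{equation}\label{eq:halpern}
v^{k+1}=\frac{1}{k+2}v^0+\frac{k+1}{k+2}Sv^k.
\end{equation}
We include the proof of the next lemma because we need it without assuming that $S$ has a fixed point.

\begin{lemma}\label{lem:halpern}
Let $S:H\to H$ be nonexpansive and let $r^k:=v^k-Sv^k$. Then, for all $k\ge0$,
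\begin{equation}\label{eq:potential}
k\|r^k\|^2+2\langle r^k,v^k-v^0\rangle\le0.
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $v^0=0$, and put $\Delta:=v^{k+1}-v^k$. By \eqref{eq:halpern},
\[
(k+1)\Delta=-v^{k+1}-(k+1)r^k,\qquad(k+2)\Delta=-v^k-(k+1)r^k.
\]
Nonexpansiveness gives $\|r^{k+1}-r^k\|^2\le2\langle r^{k+1},\Delta\rangle-2\langle r^k,\Delta\rangle$. Multiply by $(k+1)(k+2)$ and substitute the two identities into the two inner products, respectively. The terms in $\langle r^{k+1},r^k\rangle$ cancel, leaving
\[
(k+2)\big[(k+1)\|r^{k+1}\|^2+2\langle r^{k+1},v^{k+1}\rangle\big]\le(k+1)\big[k\|r^k\|^2+2\langle r^k,v^k\rangle\big].
\]
The right-hand side vanishes for $k=0$, and induction finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the data be normalized and let $\gamma>0$. In each of the following cases the Halpern iterate $v^N$, which takes $N$ evaluations of $T$, is $(\gamma,\tau)$-compatible.
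\begin{enumerate}[(i)]
\item Let $\tau\ge0$, $C:=\{x\mid f(x)\le f^*+\tau\}$, $S:=P_CT$, $v^0:=P_Cx^0$, and
\[
N+1\ge\frac{(1+\gamma+\tau)^2}{\gamma(\gamma+2\tau)}.
\]
\item Let $\tau>0$, $g:=\max\{f,f(x^0)-1\}$, $\lambda:=\gamma(1+2\sqrt\tau)^{-2}$, $S:=(I+\lambda\partial g)^{-1}T$, $v^0:=x^0$, and
\[
N+1\ge\frac{(1+\gamma)^2(1+2\sqrt\tau)^2}{2\gamma\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $n:=N+1$, $x:=v^N$, $r:=\|x-Sx\|$ and $d:=Tx-Sx$, so that $\|x-Tx\|\le r+\|d\|$. In both cases $S$ is nonexpansive and $\|v^0-z\|\le1$. By \eqref{eq:potential},
\[
\|x-z\|^2-\|Sx-z\|^2=2\langle r^N,x-z\rangle-r^2\le2\langle r^N,v^0-z\rangle-nr^2.
\]
Since $\|Tx-z\|\le\|x-z\|$, we obtain
\begin{equation}\label{eq:key}
\|d\|^2+2\langle d,Sx-z\rangle=\|Tx-z\|^2-\|Sx-z\|^2\le2r-nr^2.
\end{equation}

(i) All iterates lie in $C$, so $f(x)\le f^*+\tau$. The vector $d$ is normal to $C$ at $Sx$, and $C$ contains the closed ball of radius $\tau$ about $z$. Hence $\langle d,Sx-z\rangle\ge\tau\|d\|$. Suppose that $\|x-Tx\|>\gamma$. Then $\|d\|>\gamma-r$, and the tangent to $t\mapsto t^2+2\tau t$ at $t=\gamma$ gives
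\[
\|d\|^2+2\tau\|d\|>\gamma(\gamma+2\tau)-2(\gamma+\tau)r.
\]
Together with \eqref{eq:key} this yields
\[
\gamma(\gamma+2\tau)<2(1+\gamma+\tau)r-nr^2\le(1+\gamma+\tau)^2/n,
\]
contrary to the choice of $N$.

(ii) The function $g$ is convex and $1$-Lipschitz, with $g(z)=f^*$ and $g\ge f^*-2$. Since $d\in\lambda\partial g(Sx)$, we have $\|d\|\le\lambda$, and \eqref{eq:key} gives
\begin{equation}\label{eq:prox}
-4\lambda\le2\lambda\big(g(Sx)-f^*\big)\le2r-nr^2.
\end{equation}
The choice of $N$ ensures that $n\ge(1+\lambda)^2/(2\lambda\tau)$. Therefore
\[
f(x)-f^*\le r+\frac{2r-nr^2}{2\lambda}\le\frac{(1+\lambda)^2}{2\lambda n}\le\tau.
\]
By \eqref{eq:prox} also $r\le2/n+2\sqrt{\lambda/n}\le4\lambda\tau+4\lambda\sqrt\tau$. Thus $\|x-Tx\|\le r+\lambda\le\gamma$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} give the next result.

\begin{corollary}
The bounds \eqref{eq:main} hold for all $\gamma>0$ and $\tau\ge0$. In particular, $\gamma(\gamma+2\tau)N(\gamma,\tau)\to1$ as $\gamma,\tau\to0$. If also $\gamma/\tau\to0$, then the method of Theorem \ref{thm:upper}(ii) attains this asymptotic cost without using $f^*$.
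\end{corollary}

\section{The cost of the hybrid subgradient method}\label{sec:hsm}

For general nonexpansive operators the HSM has no uniform bound, as is seen from $f=0$ and $T=-qI$ with $q<1$ close to $1$. We therefore grant it a firmly nonexpansive operator. This can always be arranged by passing to $(I+T)/2$, which only halves the residual.

\begin{definition}\textbf{The cost of the HSM.}
$K(\gamma,\tau)$ is the least $K$ for which there are step-sizes $\{\alpha_k\}\subset(0,1]$ such that, for all normalized data with $T$ firmly nonexpansive, every sequence generated by Algorithm \ref{alg:hsm} has a $(\gamma,\tau)$-compatible point among $x^0,\dots,x^K$.
\end{definition}

The step-sizes may depend on $\gamma$ and $\tau$ and need not be monotone. The method is not required to recognize the compatible iterate.

\begin{proposition}\label{prop:hsm}
If $\gamma,\tau\in(0,1)$, then $\tau^{-2}-1\le K(\gamma,\tau)\le\max\{5\gamma^{-2}\tau^{-1},\tau^{-2}\}$.
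\end{proposition}

\begin{proof}
Take $\alpha_k=\alpha:=\min\{\tau,\gamma^2/5\}$. Put $y^k:=x^k-\alpha s^k/\|s^k\|$ and $R_k:=\|x^k-z\|$. Firm nonexpansiveness implies that $I-T$ is nonexpansive and that
\[
R_{k+1}^2\le\|y^k-z\|^2-\|y^k-Ty^k\|^2.
\]
Suppose that $R_k\le1$ and that $x^k$ is not compatible. If $f(x^k)>f^*+\tau$, then $\langle s^k,x^k-z\rangle>\tau$ and $\|s^k\|\le1$, so $R_{k+1}^2\le R_k^2-2\alpha\tau+\alpha^2$. Otherwise $\|x^k-Tx^k\|>\gamma$, and
\[
R_{k+1}^2\le R_k^2+2\alpha+\alpha^2-(\gamma-\alpha)^2\le R_k^2+4\alpha-\gamma^2.
\]
In both cases $R_{k+1}^2\le R_k^2-\alpha\tau$. Hence the first compatible iterate has index at most $1/(\alpha\tau)$.

The lower bound is the classical one \cite{NY}. Let $n:=\lceil\tau^{-2}\rceil-1$, $T:=I$ on $\R^n$, $x^0:=0$ and $f(x):=\max\{x_1,\dots,x_n,-n^{-1/2}\}$. Take as subgradient the coordinate vector with the least maximizing index. For $k<n$ the iterate $x^k$ is supported on the first $k$ coordinates, so $f(x^k)-f^*\ge n^{-1/2}>\tau$.
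\end{proof}

We now show that no choice of step-sizes removes the term $\gamma^{-2}\tau^{-1}$. If the steps have a small sum, the value of $f$ stays high. If they have a large sum, selected steps excite a sequence of ever slower damped rotations. Each rotation keeps the residual large until the next one takes over. The constants are not optimized.

\begin{theorem}\label{thm:hsm}
Let $0<\gamma,\tau\le10^{-9}$, let $\{\alpha_k\}\subset(0,1]$ be arbitrary, and let $N$ be an integer with $1\le N\le10^{-15}\gamma^{-2}\tau^{-1}$. Then there are normalized data in a Euclidean space of dimension $O(\log(1/\tau))$, with $T$ linear and firmly nonexpansive, such that none of the HSM iterates $x^0,\dots,x^N$ is $(\gamma,\tau)$-compatible. The function $f$ is differentiable at these iterates, so no choice of subgradients is involved.
\end{theorem}

\begin{proof}
Put $A(k):=\sum_{q<k}\alpha_q$, $\sigma:=10^{11}\gamma^2$ and $W:=10^{-4}/\tau$. Then $\sigma N\le W$ and $W\ge10^5$. Let $\omega_0:=0$ and, for $j\ge1$,
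\[
P_j:=\frac{33^{j-1}}{4},\quad M_j:=1152P_j,\quad w_j:=2^{-j-1},\quad\omega_j:=\frac{32\gamma}{w_jP_j}=512\gamma\Big(\frac{2}{33}\Big)^{j-1}.
\]

\emph{Step 1: Selection of steps.} If $A(N)\le2W$, put $J:=0$, $k_1:=N$ and $p_k:=0$ for all $k$, and go to Step 2.

Otherwise let $k_1\le N$ be the first index with $A(k_1)>2W$, so that $A(k_1)\le2W+1$. Let $t_0$ minimize $A(k)-\sigma k$ over $0\le k\le k_1$. Then $A(t_0)\le\sigma t_0\le W$ and
\begin{equation}\label{eq:sun}
\sigma(k-t_0)\le A(k)-A(t_0)\quad\text{for }t_0\le k\le k_1.
\end{equation}
For $j=1,2,\dots$ let $t_j$ be the first index $t\le k_1$ with $A(t)-A(t_{j-1})\ge M_j$, for as long as there is one. Let $t_J$ be the last index so defined, and put $t_{J+1}:=N$.

Since $\alpha_k\le1$ and $\sum_{q=1}^j(M_q+1)\le2M_j$, we have $A(t_j)-A(t_0)\le2M_j$ for $1\le j\le J$. In the same way,
\[
\sigma N\le W\le A(k_1)-A(t_0)\le2M_{J+1}.
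\]
As $2M_2<10^5$, this forces $J\ge2$. As $M_J\le2W+1$, we have $J=O(\log(1/\tau))$. With \eqref{eq:sun} we also obtain
\begin{equation}\label{eq:time}
t_{j+1}-t_0\le2M_{j+1}/\sigma\quad\text{for }1\le j\le J.
\end{equation}

Divide the circle $\R/2\pi\mathbb{Z}$ into $24$ equal arcs. For $1\le j\le J$, classify the indices $t_{j-1}\le k<t_j$ by the arcs that contain $k\omega_j$ and $k\omega_{j-1}$. One of the $576$ classes, call it $E_j$, has $\sum_{k\in E_j}\alpha_k\ge2P_j$. Choose $p_k\in[0,\alpha_k/2]$ for $k\in E_j$ so that $\sum_{k\in E_j}p_k=P_j$. Put $p_k:=0$ outside $E_1\cup\dots\cup E_J$, and $E_{J+1}:=\varnothing$.

\emph{Step 2: The operator and the iterates.} Let $H:=\R\times\R\times\mathbb{C}^{2J}$, regarded as a real space. Index the complex coordinates by $(j,h)$, where $1\le j\le J$ and $h\in\{1,2\}$. Let $T$ multiply the first coordinate by $0$, the second by $1-1/(6N)$, and the coordinate $(j,h)$ by
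\[
\lambda_{jh}:=\cos(h\omega_j)\exp(\ii h\omega_j)=\tfrac12\big(1+\exp(2\ii h\omega_j)\big).
\]
Then $T$ is firmly nonexpansive, $\|T\|<1$ and $\Fix(T)=\{0\}$.

Let $u:=(1,0,0)$ and $x^0:=(0,-1,0)$. Let $b$ have real coordinates $0$ and $1$, and the entry $w_j$ in each coordinate $(j,h)$. Since $2\sum_jw_j^2\le1/6$, for $0\le k\le N$ we have
\begin{equation}\label{eq:corr}
\tfrac23\le\langle b,T^kb\rangle\le\tfrac76,\qquad-1\le\langle b,T^kx^0\rangle\le-\tfrac56.
\end{equation}

Put $\eta:=\min\{\tau,10^{-3}/N\}$. Let $\eta_k:=5\tau$ for $k<k_1$ and $\eta_k:=\eta$ for $k\ge k_1$. For $0\le k<N$ define
\begin{equation}\label{eq:orbit}
x^{k+1}:=T(x^k+\beta_kb),\qquad\beta_k:=p_k+d_k,\qquad d_k\in[\eta_k\alpha_k,2\eta_k\alpha_k].
\end{equation}
The $d_k$ are chosen successively so that the numbers $a_k:=\langle b,x^k\rangle$, $0\le k\le N$, are distinct. This is possible because $\langle b,Tb\rangle\ne0$. We have
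\begin{equation}\label{eq:dsum}
\sum_{k<N}d_k\le10\tau(2W+1)+2\eta N\le\frac{1}{128}=\frac{P_1}{32}.
\end{equation}
Since $x^k=T^kx^0+\sum_{q<k}\beta_qT^{k-q}b$, it follows from \eqref{eq:corr} that
\begin{equation}\label{eq:ak}
-1+\tfrac23\sum_{q<k}\beta_q\le a_k\le-\tfrac56+\tfrac76\sum_{q<k}\beta_q.
\end{equation}
If $k_1\le k<N$, then $J\ge2$ and $\sum_{q<k}\beta_q\ge P_2>8$, so $a_k>1$.

\emph{Step 3: The target function.} Let $\varphi:\R\to\R$ satisfy $\varphi(0)=0$ and have a continuous, strictly increasing derivative, with values in $(-5\tau,-4\tau)$ on $(-\infty,0]$ and in $(-\eta,0)$ on $[1,\infty)$. For $k<N$ we then have $0<-\varphi'(a_k)\le\eta_k$, and so
\[
|\varphi'(a_k)|\alpha_k\le\beta_k\le(\tfrac12+10\tau)\alpha_k\le\alpha_k/\|b\|.
\]
As $u\perp b$, there is a $\xi_k\ge0$ for which $s^k:=\varphi'(a_k)b+\xi_ku$ satisfies
\begin{equation}\label{eq:norm}
\|s^k\|=|\varphi'(a_k)|\alpha_k/\beta_k\le1.
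\end{equation}
Put $s^N:=\varphi'(a_N)b$ and
\[
f(x):=\max_{0\le k\le N}\big\{\varphi(a_k)+\langle s^k,x-x^k\rangle\big\}.
\]
This function is convex and $1$-Lipschitz, so the data are normalized, with $z=0$.

The origin and all the $x^k$ lie in $u^\perp$. On $u^\perp$, the $k$-th affine piece is the tangent to $\varphi$ at $a_k$, evaluated at $\langle b,x\rangle$. Hence $f^*=f(0)\le\varphi(0)=0$. Since $\varphi$ is strictly convex and the $a_k$ are distinct, only the $k$-th piece is active at $x^k$. Thus $f(x^k)=\varphi(a_k)$ and $\nabla f(x^k)=s^k$. By \eqref{eq:norm}, $-\alpha_ks^k/\|s^k\|$ equals $\beta_kb$ plus a multiple of $u$. As $Tu=0$, the points \eqref{eq:orbit} are the HSM iterates.

\emph{Step 4: No iterate is compatible.} Suppose first that $J=0$ or $k\le t_1$. Then $\sum_{q<k}\beta_q\le P_1+1/128<1/2$, and \eqref{eq:ak} gives $a_k\le-1/4$. Therefore $f(x^k)>\tau\ge f^*+\tau$.

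Now let $t_j\le k\le t_{j+1}$ with $1\le j\le J$. The coordinate $(j,h)$ of $x^k$ has modulus $w_j|Z_h|$, where
\[
Z_h:=\sum_{q<k}\beta_q\cos^{k-q}(h\omega_j)\exp(-\ii hq\omega_j).
\]
Modulo $2\pi$, the angles $q\omega_j$ lie within $\pi/24$ of some $\phi$ for $q\in E_j$, and within $\pi/24$ of some $\phi'$ for $q\in E_{j+1}$. If the circular distance between $\phi$ and $\phi'$ is at most $2\pi/3$, take $h=1$. Otherwise the distance between $2\phi$ and $2\phi'$ is less than $2\pi/3$, and we take $h=2$. With this $h$, all the angles $hq\omega_j$ with $q\in E_j\cup E_{j+1}$ lie within $\pi/3+\pi/12$ of a single angle $\vartheta$. Hence
\[
\cos(\vartheta-hq\omega_j)\ge\cos(5\pi/12)>\tfrac14\quad\text{for }q\in E_j\cup E_{j+1}.
\]
For $q\in E_j$, Bernoulli's inequality and \eqref{eq:time} give
\[
\cos^{k-q}(h\omega_j)\ge1-\frac{4\omega_j^2M_{j+1}}{\sigma}\ge1-\frac{4\cdot512^2\cdot9504}{10^{11}}>\frac12.
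\]

Split the real part of $\exp(\ii\vartheta)Z_h$ according to $\beta_q=p_q+d_q$. The $p_q$ with $q\in E_j$ contribute at least $P_j/8$, and those with $q\in E_{j+1}$ contribute a nonnegative amount. The other $p_q$ with $q<k$ sum to $P_1+\dots+P_{j-1}\le P_j/32$. By \eqref{eq:dsum}, the $d_q$ sum to at most $P_j/32$. Thus $|Z_h|\ge P_j/16$. Finally, $|1-\lambda_{jh}|=\sin(h\omega_j)>\omega_j/2$, so
\[
\|x^k-Tx^k\|\ge|1-\lambda_{jh}|\,w_j|Z_h|>\frac{\omega_jw_jP_j}{32}=\gamma.\qedhere
\]
\end{proof}

The compactness assumption of \cite{CZZ} does not prevent this behavior. If $B$ is a closed ball about the origin that contains $x^0,\dots,x^N$, then $P_BT$ is a contraction with bounded range. It has the same fixed point and produces the same $x^0,\dots,x^N$, with the same residuals.

Proposition \ref{prop:hsm} and Theorem \ref{thm:hsm} determine the cost of the HSM.

\begin{corollary}
For $0<\gamma,\tau\le10^{-9}$ we have $K(\gamma,\tau)=\Theta(\gamma^{-2}\tau^{-1}+\tau^{-2})$, with absolute constants.
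\end{corollary}

\section{A subgradient method of optimal order}\label{sec:cuts}

The methods of Section \ref{sec:anchor} use more information about $f$ than the HSM does. The next method needs only values and subgradients, and it has its own stopping rule.

\begin{algorithm}\label{alg:cuts}\textbf{Outer approximation with checkpoints.}

\textbf{Initialization}: Fix a nonexpansive operator $U$ with $\Fix(T)\subseteq\Fix(U)$ and numbers $\theta,\varepsilon>0$. Put $\Omega:=H$. At first there is no checkpoint.

\textbf{Iterative step}: If $\Omega$ has no point within unit distance of $x^0$, stop and return the recorded point with the least value of $f$. Otherwise put $x:=P_\Omega x^0$ and proceed as follows.
\begin{enumerate}[(a)]
\item If $x$ is within distance $\theta$ of the current checkpoint, go to (c). Otherwise evaluate $Ux$.
\item If $\|x-Ux\|>2\theta$, intersect $\Omega$ with the half-space $\{y\mid\|y-Ux\|\le\|y-x\|\}$ and end the step. Otherwise make $x$ the checkpoint.
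\item Evaluate $f(x)$ and some $s\in\partial f(x)$, record $x$, and intersect $\Omega$ with $\{y\mid\langle s,y-x\rangle\le-\varepsilon\}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:cuts}
For normalized data, Algorithm \ref{alg:cuts} stops after at most $1+\theta^{-2}$ evaluations of $U$ and $1+\varepsilon^{-2}$ executions of (c). It returns a point $x$ with $\|x-Ux\|\le4\theta$ and $f(x)\le f^*+\varepsilon$.
\end{lemma}

\begin{proof}
The sets $\Omega$ decrease. So, if $x'$ is generated after $x$, then
\begin{equation}\label{eq:pyth}
\|x-x^0\|^2+\|x'-x\|^2\le\|x'-x^0\|^2\le1.
\end{equation}
Successive recorded points are at least $\varepsilon$ apart, by the cut in (c) and $\|s\|\le1$. Successive points at which $U$ is evaluated are more than $\theta$ apart, because the earlier one either produced the cut in (b) or became the checkpoint. Summing \eqref{eq:pyth} along each of these two sequences gives the two counts. Every step contributes to one of them, so the algorithm stops.

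At that moment $z\notin\Omega$. The cuts in (b) contain $z$, so a cut in (c) excludes it. The point $x$ recorded with that cut satisfies $f^*\ge f(x)+\langle s,z-x\rangle>f(x)-\varepsilon$. Finally, every recorded point is within $\theta$ of a point whose residual under $U$ is at most $2\theta$, and $I-U$ is $2$-Lipschitz.
\end{proof}

\begin{theorem}\label{thm:cuts}
Let $\gamma,\tau\in(0,1]$. There is a deterministic algorithm that does not use $f^*$ and outputs a $(\gamma,\tau)$-compatible point for all normalized data. It evaluates $T$ at most $132/(\gamma\max\{\gamma,\tau\})$ times, and it evaluates $f$ with a subgradient at most $5/\tau^2$ times.
\end{theorem}

\begin{proof}
If $\tau\le\gamma$, apply Lemma \ref{lem:cuts} with $U=T$, $\theta=\gamma/4$ and $\varepsilon=\tau$.

If $\gamma<\tau$, put $m:=\lceil\tau/\gamma\rceil\le2\tau/\gamma$, and let $Ux$ be the $m$-th Halpern iterate of $T$ from $x$. By induction in \eqref{eq:halpern}, $U$ is nonexpansive and fixes every point of $\Fix(T)$. With $\theta=\tau/8$ and $\varepsilon=\tau/2$, Lemma \ref{lem:cuts} gives a point $x$ with $\|x-Ux\|\le\tau/2$ and $f(x)\le f^*+\tau/2$. Output $Ux$. Then $f(Ux)\le f^*+\tau$, and \eqref{eq:potential} gives
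\[
\|Ux-TUx\|\le\frac2m\|Ux-x\|\le\gamma.
\]
The number of evaluations of $T$ is at most $m(2+64\tau^{-2})\le132/(\gamma\tau)$.
\end{proof}

As $\gamma,\tau\to0$, both counts have the best dimension-free order. For the first this is Theorem \ref{thm:lower}. For the second it is the classical $\Omega(\tau^{-2})$ bound for convex Lipschitz minimization \cite{NY}, which is the case $T=I$. We do not know whether the constant in \eqref{eq:main} can be attained with only $O(\tau^{-2})$ subgradients.

\section{Hard constraints and common fixed points}\label{sec:hard}

Hard constraints and families of operators are both considered in \cite{CZZ}. In each setting the $O(1/\gamma)$ cost of Halpern's iteration is lost, even for consistent constraints and without a target function.

\begin{corollary}
Let $\gamma>0$, and let $C$ be a known closed convex set that contains a fixed point of $T$ within unit distance of $x^0$.
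\begin{enumerate}[(i)]
\item A point $x\in C$ with $\|x-Tx\|\le\gamma$ can be found with at most $(1+\gamma^{-1})^2$ evaluations of $T$. In the worst case at least $\gamma^{-2}-1$ are needed.
\item Finding a point whose residuals under $T$ and $P_C$ are both at most $\gamma$ needs at least $\frac13\gamma^{-2}-1$ evaluations of $T$ in the worst case.
\end{enumerate}
The lower bounds hold for randomized algorithms, with $C$ a half-space in a Euclidean space of sufficiently large dimension.
\end{corollary}

\begin{proof}
For the upper bound apply Theorem \ref{thm:upper}(i) with $\tau=0$ and $f$ the distance to $C$. For the lower bounds take $C=\{x\mid f(x)\le0\}$, where $f$ is the linear function of Section \ref{sec:lower}. Then $\|x-P_Cx\|=\max\{f(x),0\}$, and Theorem \ref{thm:lower} applies with $\tau=0$ and $\tau=\gamma$, respectively.
\end{proof}

Part (ii) applies to every way of combining the two operators, and in particular to every string-averaging scheme.

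\end{document}
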